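\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}

\newcommand{\innp}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vp}{\mathbf{p}}
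\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vvv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vdelta}{\bm{\delta}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large Faster Frank-Wolfe rates for eigenvalue optimization\\ from entropic smoothing and reweighted atoms}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider maximizing the smallest eigenvalue of an $n\times n$ matrix $C+\sum_i x_i\vm_i\vm_i^\intercal$ over a convex set given by a linear optimization oracle.
Hendrych, Besan\c{c}on and Pokutta bound the error of $t$ Frank-Wolfe steps on the entropic smoothing by $O(GD\sqrt{\log n/t})$, where $G$ is the norm of the linear map and $D$ the diameter of the set.
We give a deterministic variant that also uses one eigendecomposition and one oracle call per iteration.
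Its error is $\widetilde O(GD^{5/4}t^{-3/4})$ on every polytope with integer vertices, and $\widetilde O(\sigma D/t)$ on every compact convex set, where $\sigma^2$ is the matrix variance of the data.
For algebraic connectivity we have $\sigma\le 2G$, so the rate is $\widetilde O(GD/t)$.
The guarantees persist under truncated gradients.
A matching construction shows that the optimal error on $0/1$ polytopes is $G\min\{Dt^{-1/2},D^{5/4}t^{-3/4}\}$, up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper concerns the problem
\begin{align}
g^*=\max_{\vx\in\Xset}\; g(\vx),\qquad g(\vx)=\lambda_{\min}(M(\vx)),\label{eq:problem}
\end{align}
in which
\begin{align*}
M(\vx)=C+\cA(\vx),\qquad \cA(\vx)=\sum_{i=1}^m x_i\vm_i\vm_i^\intercal,
\end{align*}
the matrix $C$ is symmetric, $\vm_i\in\R^n$ and $n\ge2$.
The set $\Xset\subset\R^m$ is compact and convex.
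We are given one point of $\Xset$ and a \emph{linear maximization oracle (LMO)}, which returns a maximizer over $\Xset$ of any linear function.
The answers of the oracle are called \emph{atoms}.

Problem \eqref{eq:problem} is the node relaxation in the branch-and-bound method of Hendrych, Besan\c{c}on and Pokutta \cite{HBP} for discrete eigenvalue optimization.
Two applications motivate it.
In \emph{E-optimal design}, the $\vm_i$ are the rows of an experiment matrix $A\in\R^{m\times n}$ and $\Xset$ is the hypersimplex $\{\vx\in[0,1]^m:\sum_ix_i=N\}$.
In \emph{algebraic connectivity} maximization, the $\vm_i$ are weighted incidence vectors of edges and $\Xset$ is, for example, a spanning tree polytope.

The approach of \cite{HBP} applies the \emph{Frank-Wolfe (FW)} algorithm to Nesterov's entropic smoothing of $\lambda_{\min}$ \cite{Nesterov}.
An iteration costs one eigendecomposition and one LMO call.
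With the smoothing parameter tuned to the horizon, the main convergence theorem \cite[Theorem~1]{HBP} states that
\begin{align}
g^*-g(\vx_t)\le \norm{M}_{\mathrm{op}}\,D\sqrt{\frac{8\log n}{t}},\label{eq:source}
\end{align}
where $D$ is the diameter of $\Xset$ and $\norm{M}_{\mathrm{op}}=\max_{\norm{\vx}=1}\norm{M(\vx)}_2$.
The exponent $1/2$ is optimal for general Lipschitz objectives in the LMO model \cite{Lan}.
We show that the structure of \eqref{eq:problem} allows a better exponent with the same two calls per iteration.

\cref{sec:smoothing} describes the method and states its rate, and \cref{sec:truncation} covers partial eigendecompositions.
\cref{sec:instances} specializes the rate to combinatorial feasible sets and to the two applications.
\cref{sec:lower} gives lower bounds.
The proofs are collected in \cref{app:proofs}.

\paragraph{Contributions}
Our main result, \cref{thm:main}, replaces \eqref{eq:source} by a minimum of three terms, of order $t^{-1/2}$, $t^{-3/4}$ and $t^{-1}$ up to logarithms.
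It is never worse than \eqref{eq:source} by more than a universal constant.
\cref{tab:rates} lists its consequences.
The bound is attained by a new FW-type algorithm, and we do not claim it for the plain FW iterates.
Each iteration adjusts the weights of the earlier atoms by an explicit formula.
No corrective subproblem or linear system is solved, and nothing is projected onto $\Xset$.
The method also certifies its error, which gives the node bound needed in branch-and-bound.
\cref{thm:lower} shows that on $0/1$ polytopes the exponents of both $t$ and $D$ are optimal.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Setting & Earlier rate \cite{HBP,AN,MOLES} & This paper\\
\midrule
Polytope with integer vertices & $GD\,t^{-1/2}$ & $GD^{5/4}\,t^{-3/4}$\\
Subset of the hypersimplex & $GN^{1/2}\,t^{-1/2}$ & $GN^{5/8}\,t^{-3/4}$\\
Algebraic connectivity, any $\Xset$ & $GD\,t^{-1/2}$ & $GD\,t^{-1}$\\
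Any data, any $\Xset$ & $\norm{A}_2^2D\,t^{-1/2}$ & $\norm{A}_2^2D\,t^{-1}$\\
\bottomrule
\end{tabular}
\caption{Error after $t$ iterations, without constants and logarithms. The norm $G$ of $\cA$ is at most $\norm{M}_{\mathrm{op}}$ and at most $\norm{A}_2^2$. Our method also satisfies the middle column. The gain starts at $t\approx D$ in the first row and at $t\approx\sqrt N$ in the second.}
\label{tab:rates}
\end{table}

\paragraph{Related work}
The best dimension-free guarantees we know for \eqref{eq:problem} come from general nonsmooth methods.
Thekumparampil et al.\ \cite{MOLES} and Asgari and Neely \cite{AN} reach error $O(GD/\sqrt t)$ with $t$ subgradients and $t$ LMO calls, which removes the logarithm from \eqref{eq:source}.
Conditional gradient sliding \cite{LanZhou}, applied to the smoothed objective, needs $\widetilde O(GD/\eps)$ gradients for accuracy $\eps$, but still $\widetilde O((GD/\eps)^2)$ LMO calls.
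Nesterov's $\widetilde O(GD/t)$ rate \cite{Nesterov} requires projections onto $\Xset$ and does not control the number of atoms.
Cutting-plane methods need a number of calls that is logarithmic in $1/\eps$ and at least linear in the dimension, see \cite{LSW} and the recent work of Halbey, Welzel and Pokutta \cite{HWP}.
They remain preferable at very high accuracy.

Rates beyond $t^{-1/2}$ were recently found for Lipschitz minimization in nondual geometries \cite{BGMM,MG,Loginov}.
In particular, $\widetilde O(1/\eps)$ subgradients suffice for a Euclidean-Lipschitz function on the $\ell_1$-ball.
This is the closest precedent for our $t^{-1}$ term, because a subgradient for the dual of \eqref{eq:problem} is an LMO call.
The polynomial-time method of Mart\'inez-Rubio and Guzm\'an \cite{MG} follows Steiner points, whose movement is bounded through the mean width \cite{BKLLS}.
It estimates them from $\widetilde O(\eps^{-3})$ random linear programs, which would be semi-definite programs in our setting.
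Our method uses $\widetilde O(1/\eps)$ eigendecompositions in total.
Reis and Rothvoss \cite{RR} use discrepancy theory to sparsify a given convex combination faster than sampling does.

Several ingredients of the algorithm are borrowed.
The reweighting is a damped Kaczmarz sweep, which we analyze as in the loss bounds for the Widrow-Hoff rule \cite{CLW}.
The resulting weights resemble a fractional version of the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}, run backward in time.
Quadratic corrections inside an exponential potential are used in \cite{CMS} and, for matrices, in \cite{Tropp}.
We use an auxiliary point outside $\Xset$ as in \cite{MOLES,AN}, an optimistic update \cite{RS}, and an outer loop on levels \cite{LNN}.
The split into large and small coordinates behind the exponent $3/4$ is a standard device that also appears in \cite{MG}.
The lower bounds follow the sparsity argument of \cite{Jaggi,Lan} and use the four-wise independent signs of \cite{ABI}.

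\subsection*{Notation}
We write $[k]=\{1,\dots,k\}$ and $\ve_i$ for a coordinate vector.
Vector norms without a subscript are Euclidean.
For matrices, $\norm{\cdot}_2$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ are the spectral, Frobenius and trace norms, $\innp{\cdot}{\cdot}$ is the trace inner product, and $\oplus$ forms a block-diagonal matrix.
The adjoint of a linear map $\cJ$ is $\cJ^*$.
The symbol $\widetilde O$ hides logarithms of $n$ and of the iteration count.
The matrix $A$ always has rows $\vm_i^\intercal$.
The parameters of the data are
\begin{align*}
G=\max_{\norm{\vx}=1}\norm{\cA(\vx)}_2,\qquad
\sigma=\Big\|\sum_{i=1}^m(\vm_i\vm_i^\intercal)^2\Big\|_2^{1/2}.
\end{align*}
The diameters of $\Xset$ in the $\ell_2$- and $\ell_{4/3}$-norms are $D$ and $D_{4/3}$, so $D\le D_{4/3}$.
We assume $G,D>0$, since otherwise every feasible point is optimal.
Arithmetic is exact.

\section{Smoothing with reweighted atoms}\label{sec:smoothing}

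We begin by relating the parameters to each other.

\begin{lemma}[Parameters of the data]\label{lem:parameters}
We have $G^2=\max_{\norm{\vp}=1}\sum_i\innp{\vm_i}{\vp}^4$. Moreover,
\begin{align*}
\max_i\norm{\vm_i}^2\le G\le\norm{M}_{\mathrm{op}}
\qquad\text{and}\qquad
G\le\sigma\le\min\{\sqrt n\,G,\ \norm{A}_2^2\}.
\end{align*}
\end{lemma}

\begin{theorem}[Convergence with reweighted atoms]\label{thm:main}
Let $t\ge1$ and $\rho_t=\log(n+2t)/t$.
After $t$ iterations, \cref{alg:outer} holds a point $\vx_t\in\Xset$ and a number $\Delta_t$ such that
\begin{align}
g^*-g(\vx_t)\le\Delta_t\le 260\,\min\Big\{GD\,\rho_t^{1/2},\ \ G\sqrt{DD_{4/3}}\;\rho_t^{3/4},\ \ \sigma D\,\rho_t\Big\}.\label{eq:main}
\end{align}
The point $\vx_t$ is a convex combination of the starting point and at most $t$ atoms.
Each iteration uses one LMO call, one eigendecomposition of an $n\times n$ matrix, and $O(mn^2+n^3+mt)$ further operations.
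In addition, $g$ is evaluated $O(1+\log t)$ times in total.
\end{theorem}

For $t\le n^2$ we have $\log(n+2t)\le4\log n$, so the first term is at most a constant times \eqref{eq:source}.
For $t>n^2$ we have $\sigma D\rho_t\le GD\,t^{-3/4}\log(3t)$ by \cref{lem:parameters}.
Hence \eqref{eq:main} is always at least as good as \eqref{eq:source}, up to a universal constant.
The algorithm and its proof use $G,\sigma,D,D_{4/3}$ only as upper bounds.
Any larger values with $G\le\sigma$ and $D\le D_{4/3}$ may be substituted.

\paragraph{Reweighting.}
When FW takes $T$ steps in directions $\vu_1,\dots,\vu_T$, its second-order loss is governed by $\sum_j\cA(\vu_j)^2$.
This sum can grow linearly in $T$, which leads to the rate $T^{-1/2}$.
We slow its growth by subtracting from each new direction a combination of the earlier ones.

Fix $c>0$. Let $U$ be the matrix with columns $\vu_1,\dots,\vu_T$, and put $\Pi_s=I-c\,\vu_s\vu_s^\intercal$.
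For $j\in[T]$, define $R_j\in\R^{m\times m}$ and $K_j\in\R^{T\times m}$ by
\begin{align}
R_j=\Pi_1\cdots\Pi_{j-1},\qquad
(K_j\vp)_s=
\begin{cases}
c\,\innp{\vu_s}{\Pi_{s+1}\cdots\Pi_{j-1}\vp}, & s<j,\\
0, & s\ge j.
\end{cases}\label{eq:sweep}
\end{align}
Empty products equal $I$.
Both matrices depend only on $\vu_1,\dots,\vu_{j-1}$.
One sweep through these vectors, from the newest to the oldest, computes the coefficients $K_j\vp$ and the residual $R_j\vp$.

\begin{lemma}[Sweep inequalities]\label{lem:sweep}
Suppose that $\norm{\vu_j}\le D$ for all $j$ and that $cD^2\le1$.
\begin{enumerate}
\item[(i)] For all $j$ and $\vp$, we have $\vp=R_j\vp+UK_j\vp$, $\norm{R_j\vp}\le\norm{\vp}$ and $\norm{K_j\vp}_\infty\le cD\norm{\vp}$.
\item[(ii)] For every $s\in[T]$, we have $\sum_{j}(K_j\vu_j)_s^2\le cD^2$.
\item[(iii)] For every matrix $S$ with $m$ columns,
\begin{align*}
\sum_{j}\norm{SR_j\vu_j}^2\le\min\Big\{\frac{\norm{S}_F^2}{c},\ 4\sum_{j}\norm{S\vu_j}^2\Big\}.
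\end{align*}
\end{enumerate}
\end{lemma}

The three terms of \eqref{eq:main} come from the following three estimates.
They hold for any sequence of directions, however it was chosen.

\begin{proposition}[Variation of the residuals]\label{prop:variation}
If $\vu_1,\dots,\vu_T\in\Xset-\Xset$ and $cD^2\le1$, then $V=\sum_{j}\cA(R_j\vu_j)^2$ satisfies
\begin{align*}
\norm{V}_2\le\min\Big\{4TG^2D^2,\ \ 8G^2D_{4/3}\sqrt{T/c},\ \ \sigma^2/c\Big\}.
\end{align*}
\end{proposition}

\paragraph{Smoothing.}
For a symmetric matrix $Y$ and $\mu>0$, let
\begin{align*}
\phi_\mu(Y)=-\mu\log\Tr e^{-Y/\mu},\qquad
P_\mu(Y)=\nabla\phi_\mu(Y)=\frac{e^{-Y/\mu}}{\Tr e^{-Y/\mu}}.
\end{align*}
Up to an additive constant, this is the smoothing used in \cite{Nesterov,HBP}.
It is concave, and $\phi_\mu(Y)\le\lambda_{\min}(Y)$.

Reweighting could make the weight of an old atom negative.
To prevent this, we append the weight changes to the matrix as extra eigenvalues, so that one smoothed minimum controls both the objective and the weights.

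The algorithm runs in phases.
A phase receives a point $\vx\in\Xset$, a level $\ell$, an accuracy $\eps$ and a length $T$, and it uses
\begin{align}
L=\log(n+2T),\quad \kappa=\eps T,\quad \mu=\frac{\kappa}{2L},\quad c=\frac1{16LD^2},\quad \eta=\frac{8D^2}{\mu}.\label{eq:parameters}
\end{align}
We smooth a sum of $T$ matrices, so $\mu/T=\eps/(2L)$ corresponds to the smoothing parameter of \cite{HBP}.
For $\vp\in\R^m$ and $\vd\in\R^T$, define the following matrices of order $n+2T$:
\begin{align*}
\cL(\vp,\vd)&=\cA(\vp)\oplus\kappa\Diag(\vd)\oplus\kappa\Diag(-\vd), &
F&=(M(\vx)-\ell I)\oplus0\oplus0,\\
\cJ_j(\vp)&=\cL(R_j\vp,\,-K_j\vp), &
\cB_j(\vp)&=\cL(\vp-R_j\vp,\,K_j\vp).
\end{align*}
Thus $\cB_j(\vp)$ is the effect of imitating the direction $\vp$ with old atoms.
The matrix $\cJ_j(\vp)=\cL(\vp,0)-\cB_j(\vp)$ is the effect of adding $\vp$ and subtracting its imitation.
If we only subtracted imitations, we would also cancel the progress toward an optimizer $\vx^*$.
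We therefore add back the imitation of an auxiliary vector $\vw_j$, which stands in for the unknown direction $\vx^*-\vx$.

\begin{algorithm}[htbp]
\caption{$\mathrm{Phase}(\vx,\ell,\eps,T)$}\label{alg:phase}
\begin{algorithmic}[1]
\STATE $Y_0\gets0$, \ $\vw_0\gets0$
\FOR{$j=1,\dots,T$}
\STATE $Z_j\gets Y_{j-1}+F+\cB_j(\vw_{j-1})$
\STATE $\widetilde P_j\gets P_\mu(Z_j)$
\STATE $\vvv_j\gets$ a point of $\argmax_{\vvv\in\Xset}\innp{\cJ_j^*(\widetilde P_j)}{\vvv}$
\STATE $\vu_j\gets\vvv_j-\vx$, \ $H_j\gets\cJ_j(\vu_j)$
\STATE $\vw_j\gets\vw_{j-1}+\eta\,\cB_j^*(\widetilde P_j)$, rescaled to norm $D$ if it is longer than $D$
\STATE $Y_j\gets Y_{j-1}+F+\cB_j(\vw_j)+H_j+\frac2\mu H_j^2$
\STATE $\vd_j\gets K_j(\vw_j-\vu_j)$
\ENDFOR
\RETURN $\vdelta=\sum_j\vd_j$ and $\vx^+=\vx+\sum_{s=1}^T\frac{1+\delta_s}{2T}(\vvv_s-\vx)$
\end{algorithmic}
\end{algorithm}

If $\norm{\vdelta}_\infty\le1$, then $\vx^+$ is a convex combination of $\vx,\vvv_1,\dots,\vvv_T$.
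To set the length of a phase, let
\begin{align}
k(\eps)=\min\Big\{\Big(\frac{GD}{\eps}\Big)^2,\ \Big(\frac{G^2DD_{4/3}}{\eps^2}\Big)^{2/3},\ \frac{\sigma D}{4\eps}\Big\},\label{eq:k}
\end{align}
and let $T(\eps)$ be the least positive integer $T$ with $T\ge64\,k(\eps)\log(n+2T)$.

\begin{proposition}[Progress in one phase]\label{prop:phase}
Let $\vx\in\Xset$, $0<\eps\le GD/4$ and $T=T(\eps)$.
If $\ell\le g^*$, then the output of \cref{alg:phase} satisfies
\begin{align*}
\norm{\vdelta}_\infty\le1\qquad\text{and}\qquad g(\vx^+)\ge\tfrac12\big(g(\vx)+\ell-\eps\big).
\end{align*}
This remains true if each $\widetilde P_j$ is any symmetric matrix with
\begin{align}
\norm{\widetilde P_j-P_\mu(Z_j)}_*\le\frac1{2T}.\label{eq:inexact}
\end{align}
\end{proposition}

With a suitable level, a phase therefore either improves $\vx$ or proves that $g^*<\ell$.
Both outcomes shrink the certified gap, which gives \cref{alg:outer}.
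An \emph{iteration} is one pass through the loop of \cref{alg:phase}.
In \cref{thm:main}, $\vx_t$ and $\Delta_t$ are the values of $\vx$ and $\Delta$ after all phases that end within the first $t$ iterations.

\begin{algorithm}[htbp]
\caption{Frank-Wolfe with reweighted atoms}\label{alg:outer}
\begin{algorithmic}[1]
\STATE $\vx\gets$ the given point of $\Xset$, \ $\Delta\gets GD$
\LOOP
\STATE $\eps\gets\Delta/4$
\STATE $(\vdelta,\vx^+)\gets\mathrm{Phase}(\vx,\ g(\vx)+3\eps,\ \eps,\ T(\eps))$
\STATE \textbf{if} $\norm{\vdelta}_\infty\le1$ and $g(\vx^+)\ge g(\vx)+\eps$ \textbf{then} $\vx\gets\vx^+$
\STATE $\Delta\gets3\eps$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Truncating the gradient}\label{sec:truncation}

The rate \eqref{eq:source} is extended in \cite[Theorem~2]{HBP} to gradients built from the lower part of the spectrum, with an iteration count of order $\eps^{-2}$.
The tolerance \eqref{eq:inexact} lets us apply their truncation at the faster rate.
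The matrix $Z_j$ consists of a leading $n\times n$ block $Z_j'$ and a diagonal part, so only $Z_j'$ has to be decomposed.

\begin{corollary}[Iteration count with truncated gradients]\label{cor:truncation}
In each iteration, discard the eigenpairs of $Z_j'$ with eigenvalue above
\begin{align*}
\lambda_{\min}(Z_j')+\mu\log(4nT),
\end{align*}
and let $\widetilde P_j$ be the remaining part of $e^{-Z_j/\mu}$, normalized to trace one.
Then \eqref{eq:main} still holds.
With or without truncation, an error of at most $\eps\in(0,GD/4]$ is certified after
$O\big(k(\eps)\log(n+k(\eps))\big)$ iterations.
\end{corollary}

\section{Analysis for combinatorial instances}\label{sec:instances}

For combinatorial feasible sets, $D_{4/3}$ is controlled by $D$ or by the budget.
For graphs, $\sigma$ is controlled by $G$.
In these cases the improvement over \eqref{eq:source} involves no new parameter.

\begin{corollary}[Rates for structured instances]\label{cor:instances}
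The certified gap $\Delta_t$ of \cref{alg:outer} obeys the following bounds.
\begin{enumerate}
\item[(i)] If $\Xset$ is a polytope with integer vertices, then $\Delta_t\le260\,GD^{5/4}\rho_t^{3/4}$.
\item[(ii)] If $\Xset$ lies in the hypersimplex with budget $N$, then $\Delta_t\le260\,G(2N)^{5/8}\rho_t^{3/4}$.
\item[(iii)] If every $\vm_i$ has the form $\sqrt{\omega_i}(\ve_a-\ve_b)$ for an edge $ab$ of weight $\omega_i\ge0$, then $\sigma\le2G$ and $\Delta_t\le520\,GD\rho_t$.
\item[(iv)] For every instance, $\Delta_t\le260\,\norm{A}_2^2D\rho_t$.
\end{enumerate}
\end{corollary}

For E-optimal design, the proof in \cite{HBP} uses $\norm{A}_2^2$ for the constant $\norm{M}_{\mathrm{op}}$.
The bound \eqref{eq:source} then has order $\norm{A}_2^2\sqrt{N\log n/t}$, and part (iv) has order $\norm{A}_2^2\sqrt N\log(n+2t)/t$.
Part (iii) covers both connectivity problems of \cite{HBP}, namely edge augmentation under a budget and spanning tree selection.

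\section{Lower bounds}\label{sec:lower}

We now bound the accuracy of any point built from few vertices.

\begin{theorem}[Sparsity lower bounds]\label{thm:lower}
In each of the following cases there is an instance of \eqref{eq:problem} with $C\succeq0$ and $G>0$ such that the stated inequality holds for every convex combination $\vx$ of at most $t$ vertices of $\Xset$.
\begin{enumerate}
\item[(i)] For any $t\ge1$ and $D\ge2$, with $\Xset$ a $0/1$ polytope of diameter at most $D$:
\begin{align*}
g^*-g(\vx)\ge\frac{G}{70}\min\big\{Dt^{-1/2},\ D^{5/4}t^{-3/4}\big\}.
\end{align*}
\item[(ii)] For any $t\ge16$, with $\Xset$ a probability simplex: $g^*-g(\vx)\ge Gt^{-3/4}/24$.
\item[(iii)] For any $t\ge1$, with $\Xset$ a probability simplex and $G=\sigma=\norm{A}_2^2=1$: $g^*-g(\vx)\ge1/(t+1)$.
\end{enumerate}
\end{theorem}

Part (i) applies to every deterministic method that starts at a vertex, sees a $0/1$ polytope only through an LMO returning vertices, and always outputs a feasible point.
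Indeed, the convex hull of the starting vertex and the first $t-1$ answers is itself a $0/1$ polytope of diameter at most $D$ consistent with those answers, so the output must lie in it.
Together with \cref{thm:main,cor:instances}, this determines the worst-case error on $0/1$ polytopes up to a factor $O(\log^{3/4}(n+2t))$.
The optimal exponent of $t$ is $1/2$ for $t\le D$ and $3/4$ for $t\ge D$.
Part (ii) shows that, for methods that combine atoms, the exponent $3/4$ is already sharp on the hypersimplex with $N=1$.
Part (iii) shows that the last term of \eqref{eq:main} is sharp up to its logarithm.

\section{Conclusion}

Reweighting old atoms improves the $t^{-1/2}$ guarantee for entropic smoothing without extra eigendecompositions or LMO calls in an iteration.
Up to logarithms, the rate becomes $t^{-3/4}$ on integral polytopes in terms of $G$ and $D$ alone, and $t^{-1}$ in terms of $\sigma$. Both exponents are optimal.
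The exact logarithmic factors remain open.
Our results are theoretical: the constants have not been optimized, and we have not tested the method inside a branch-and-bound solver.

\newpage
\appendix

\section{Proofs}\label{app:proofs}

We use two published facts about symmetric matrices $Y$ and $E$ of the same order.
The first is the Golden-Thompson inequality $\Tr e^{Y+E}\le\Tr(e^Ye^E)$, see \cite[Section~IX.3]{Bhatia}.
The second is that $\phi_\mu$ is concave and $1/\mu$-smooth in the spectral norm \cite[Section~4]{Nesterov}:
\begin{align}
0\le\phi_\mu(Y)+\innp{P_\mu(Y)}{E}-\phi_\mu(Y+E)\le\frac{\norm{E}_2^2}{2\mu}.\label{eq:smooth}
\end{align}

For a unit vector $\vp\in\R^n$, let $S_{\vp}$ be the $n\times m$ matrix with columns $\innp{\vm_i}{\vp}\vm_i$. Then
\begin{align}
S_{\vp}\vu=\cA(\vu)\vp,\qquad
\norm{S_{\vp}}_F^2=\sum_i\norm{\vm_i}^2\innp{\vm_i}{\vp}^2,\label{eq:Sp}
\end{align}
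and therefore $G=\max_{\vp}\norm{S_{\vp}}_2$ and $\sigma=\max_{\vp}\norm{S_{\vp}}_F$.

\medskip
\cref{lem:parameters} follows from these formulas and the variational description of the spectral norm.

\begin{proof}[Proof of \cref{lem:parameters}]
We have $\vp^\intercal\cA(\vx)\vp=\sum_ix_i\innp{\vm_i}{\vp}^2$.
Maximizing the absolute value over unit vectors $\vx$ and $\vp$ gives the formula for $G^2$.
Next, $\norm{\vm_i}^2=\norm{\cA(\ve_i)}_2\le G$, and the identity $2\cA(\vx)=M(\vx)-M(-\vx)$ gives $G\le\norm{M}_{\mathrm{op}}$.
Since $S_{\vp}$ has $n$ rows, $\norm{S_{\vp}}_2\le\norm{S_{\vp}}_F\le\sqrt n\norm{S_{\vp}}_2$, so $G\le\sigma\le\sqrt n\,G$.
Finally, $\norm{S_{\vp}}_F^2\le\max_i\norm{\vm_i}^2\,\norm{A\vp}^2\le\norm{A}_2^4$.
\end{proof}

\cref{lem:sweep} rests on the fact that each factor $\Pi_j$ removes a definite amount of squared length.

\begin{proof}[Proof of \cref{lem:sweep}]
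(i) Since $cD^2\le1$, we have $0\preceq\Pi_s\preceq I$, which gives both norm bounds.
The identity follows by telescoping:
\begin{align*}
\vp-R_j\vp=\sum_{s<j}(I-\Pi_s)\Pi_{s+1}\cdots\Pi_{j-1}\vp=\sum_{s<j}(K_j\vp)_s\vu_s.
\end{align*}

(ii) Fix $s\in\{0,\dots,T\}$ and $\va\in\R^m$.
Put $\va_{s+1}=\va$, and for $s<j\le T$ put
\begin{align*}
\beta_j=\innp{\va_j}{\vu_j},\qquad \va_{j+1}=\Pi_j\va_j=\va_j-c\beta_j\vu_j.
\end{align*}
The factors are symmetric, so $\beta_j=\innp{\va}{\Pi_{s+1}\cdots\Pi_{j-1}\vu_j}$.
Moreover,
\begin{align*}
\norm{\va_{j+1}}^2=\norm{\va_j}^2-c\,(2-c\norm{\vu_j}^2)\beta_j^2\le\norm{\va_j}^2-c\beta_j^2.
\end{align*}
Summing gives
\begin{align}
\sum_{j>s}\beta_j^2\le\norm{\va}^2/c.\label{eq:energy}
\end{align}
For $s\ge1$ and $\va=c\vu_s$ we have $\beta_j=(K_j\vu_j)_s$, which proves (ii).

(iii) Take $s=0$, so that $\beta_j=\innp{\va}{R_j\vu_j}$. Then
\begin{align*}
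\norm{\va_{j+1}-\va}^2
&=\norm{\va_j-\va}^2-2c\beta_j\big(\beta_j-\innp{\va}{\vu_j}\big)+c^2\beta_j^2\norm{\vu_j}^2\\
&\le\norm{\va_j-\va}^2-c\beta_j^2+2c\beta_j\innp{\va}{\vu_j}.
\end{align*}
Since $\va_1=\va$, summation gives $\sum_j\beta_j^2\le2\sum_j\beta_j\innp{\va}{\vu_j}$.
By the Cauchy-Schwarz inequality, $\sum_j\beta_j^2\le4\sum_j\innp{\va}{\vu_j}^2$.
Apply this bound and \eqref{eq:energy} to each row $\va^\intercal$ of $S$, and add over the rows.
\end{proof}

The middle estimate of \cref{prop:variation} applies the two bounds of \cref{lem:sweep}(iii) to different columns of $S_{\vp}$.

\begin{proof}[Proof of \cref{prop:variation}]
Fix a unit vector $\vp$.
By \eqref{eq:Sp}, $\vp^\intercal V\vp=\sum_j\norm{S_{\vp}R_j\vu_j}^2$.
We have $\norm{S_{\vp}\vu_j}\le GD$ and $\norm{S_{\vp}}_F\le\sigma$, so \cref{lem:sweep}(iii) gives the first and third estimates.

For the second, put $z_i=\innp{\vm_i}{\vp}$ and fix $h>0$.
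Write $S_{\vp}=S'+S''$, where $S'$ keeps the columns with $z_i^2>hG$ and $S''$ keeps the others.
By \cref{lem:parameters},
\begin{align*}
\norm{S'}_F^2\le G\sum_{i:\,z_i^2>hG}z_i^2\le\frac1h\sum_iz_i^4\le\frac{G^2}{h}.
\end{align*}
For every unit vector $\vq\in\R^n$, H\"older's inequality and \cref{lem:parameters} give
\begin{align*}
\innp{\vq}{S''\vu}
\le\sqrt{hG}\sum_i|u_i|\,|\innp{\vm_i}{\vq}|
\le\sqrt{hG}\,\norm{\vu}_{4/3}\Big(\sum_i\innp{\vm_i}{\vq}^4\Big)^{1/4}
\le G\sqrt h\,\norm{\vu}_{4/3}.
\end{align*}
Hence $\norm{S''\vu_j}\le G\sqrt h\,D_{4/3}$.
Apply the first bound of \cref{lem:sweep}(iii) to $S'$ and the second to $S''$.
The triangle inequality yields
\begin{align*}
(\vp^\intercal V\vp)^{1/2}\le\frac{G}{\sqrt{ch}}+2GD_{4/3}\sqrt{Th}.
\end{align*}
For $h=1/(2D_{4/3}\sqrt{cT})$, each of the two terms has square $2G^2D_{4/3}\sqrt{T/c}$.
This proves the second estimate.
\end{proof}

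The next lemma explains the correction $\frac2\mu H_j^2$ in \cref{alg:phase}: it removes the second-order loss caused by $H_j$.

\begin{lemma}[Corrected step]\label{lem:step}
Let $Y,E,H$ be symmetric matrices with $\norm{H}_2\le\mu/4$. Then
\begin{align*}
\phi_\mu\Big(Y+E+H+\frac2\mu H^2\Big)\ge\phi_\mu(Y)+\innp{P_\mu(Y)}{E+H}-\frac{\norm{E}_2^2}{\mu}.
\end{align*}
\end{lemma}

\begin{proof}
Let $P=P_\mu(Y)$ and $Q=-2H/\mu$, so that $\norm{Q}_2\le1/2$.
The scalar inequality $e^{q-q^2}\le1+q$ for $|q|\le1/2$ gives $e^{Q-Q^2}\preceq I+Q$.
By the Golden-Thompson inequality,
\begin{align*}
\Tr e^{-Y/\mu+Q-Q^2}\le\Tr\big(e^{-Y/\mu}(I+Q)\big)=\big(1+\innp{P}{Q}\big)\Tr e^{-Y/\mu}.
\end{align*}
Taking logarithms and using $\log(1+q)\le q$, we obtain
\begin{align*}
\phi_\mu\Big(Y+2H+\frac4\mu H^2\Big)\ge\phi_\mu(Y)+2\innp{P}{H}.
\end{align*}
By \eqref{eq:smooth}, $\phi_\mu(Y+2E)\ge\phi_\mu(Y)+2\innp{P}{E}-2\norm{E}_2^2/\mu$.
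Average the two inequalities and use the concavity of $\phi_\mu$.
\end{proof}

For \cref{prop:phase}, we show that $\phi_\mu(Y_T)$ is close to its initial value, and then read both claims off the blocks of $Y_T$.

\begin{proof}[Proof of \cref{prop:phase}]
We work under the weaker condition \eqref{eq:inexact}.
Let $\vx^*$ be an optimizer, and put $\vu^*=\vx^*-\vx$, $P_j=P_\mu(Z_j)$ and $\theta=T/L$.
Then $\theta\ge64k(\eps)$ and $\mu=\eps\theta/2$.
Since $L>1$, we have $cD^2\le1$, so \cref{lem:sweep,prop:variation} apply.

\emph{Step 1: sizes of the increments.}
From $\eps\le GD/4$, $D\le D_{4/3}$ and $G\le\sigma$ we get
\begin{align}
k(\eps)\ge\frac{GD}{4\eps}\ge1.\label{eq:klower}
\end{align}
Hence $\mu\ge32\eps k(\eps)\ge8GD$.
Also $\kappa cD=\mu/(8D)$ by \eqref{eq:parameters}.
\cref{lem:sweep}(i) and the identity $\cB_j(\vp)=\cL(\vp,0)-\cJ_j(\vp)$ now give
\begin{align}
\norm{\cJ_j(\vp)}_2\le\frac{\mu}{8D}\norm{\vp},\qquad
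\norm{\cB_j(\vp)}_2\le\frac{\mu}{4D}\norm{\vp}.\label{eq:norms}
\end{align}
In particular, $\norm{H_j}_2\le\mu/8$.

\emph{Step 2: the total correction.}
We claim that
\begin{align}
\Big\|\sum_jH_j^2\Big\|_2\le\frac{\mu^2L}{4}.\label{eq:correction}
\end{align}
The sum is block diagonal.
Its last $2T$ diagonal entries have the form $\kappa^2\sum_j(K_j\vu_j)_s^2$.
By \cref{lem:sweep}(ii), they are at most $\kappa^2cD^2=\mu^2L/4$.
Its leading block is the matrix $V$ of \cref{prop:variation}.
Substituting $T=\theta L$ and $1/c=16LD^2$ there gives
\begin{align}
\frac{\norm{V}_2}{L}\le\min\big\{4\theta G^2D^2,\ \ 32\sqrt\theta\,G^2DD_{4/3},\ \ 16\sigma^2D^2\big\}.\label{eq:VL}
\end{align}
Since $\theta\ge64k(\eps)$, at least one of the inequalities
\begin{align*}
G^2D^2\le\frac{\eps^2\theta}{64},\qquad
G^2DD_{4/3}\le\frac{\eps^2\theta^{3/2}}{512},\qquad
\sigma D\le\frac{\eps\theta}{16}
\end{align*}
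holds.
The corresponding term of \eqref{eq:VL} is then at most $\eps^2\theta^2/16=\mu^2/4$.
This proves \eqref{eq:correction}.

\emph{Step 3: one iteration.}
Concavity of $\phi_\mu$, with the gradient taken at $Z_j$, gives
\begin{align*}
\phi_\mu(Z_j)-\phi_\mu(Y_{j-1})\ge\innp{P_j}{F+\cB_j(\vw_{j-1})}.
\end{align*}
We have $Y_j=Z_j+E+H_j+\frac2\mu H_j^2$ with $E=\cB_j(\vw_j-\vw_{j-1})$.
Adding the inequality of \cref{lem:step} and using \eqref{eq:norms}, we obtain
\begin{align}
\phi_\mu(Y_j)-\phi_\mu(Y_{j-1})\ge\innp{P_j}{F+\cB_j(\vw_j)+\cJ_j(\vu_j)}-\frac{\mu}{16D^2}\norm{\vw_j-\vw_{j-1}}^2.\label{eq:onestep}
\end{align}
The assumption $\ell\le g^*$ implies
\begin{align*}
F+\cB_j(\vu^*)+\cJ_j(\vu^*)=(M(\vx^*)-\ell I)\oplus0\oplus0\succeq0.
\end{align*}
As $P_j\succeq0$, the inner product in \eqref{eq:onestep} is at least $\innp{P_j}{W_j}$, where
\begin{align*}
W_j=\cB_j(\vw_j-\vu^*)+\cJ_j(\vvv_j-\vx^*).
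\end{align*}
Since $\norm{\vw_j-\vu^*}\le2D$ and $\norm{\vvv_j-\vx^*}\le D$, \eqref{eq:norms} gives $\norm{W_j}_2\le5\mu/8$.
Thus, by \eqref{eq:inexact},
\begin{align*}
\innp{P_j}{W_j}\ge\innp{\cB_j^*(\widetilde P_j)}{\vw_j-\vu^*}+\innp{\cJ_j^*(\widetilde P_j)}{\vvv_j-\vx^*}-\frac{5\mu}{16T}.
\end{align*}
The second inner product on the right is nonnegative by the choice of $\vvv_j$.
The vector $\vw_j$ is the Euclidean projection of $\vw_{j-1}+\eta\cB_j^*(\widetilde P_j)$ onto the ball of radius $D$ around the origin, which contains $\vu^*$.
Hence
\begin{align*}
\innp{\cB_j^*(\widetilde P_j)}{\vw_j-\vu^*}
&\ge\frac1\eta\innp{\vw_j-\vw_{j-1}}{\vw_j-\vu^*}\\
&=\frac{1}{2\eta}\Big(\norm{\vw_j-\vw_{j-1}}^2+\norm{\vw_j-\vu^*}^2-\norm{\vw_{j-1}-\vu^*}^2\Big).
\end{align*}
Because $1/(2\eta)=\mu/(16D^2)$, the first square cancels the last term of \eqref{eq:onestep}.
We are left with
\begin{align}
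\phi_\mu(Y_j)-\phi_\mu(Y_{j-1})\ge\frac{\mu}{16D^2}\Big(\norm{\vw_j-\vu^*}^2-\norm{\vw_{j-1}-\vu^*}^2\Big)-\frac{5\mu}{16T}.\label{eq:telescope}
\end{align}

\emph{Step 4: the output.}
We have $\phi_\mu(Y_0)=-\mu L$ and $\norm{\vw_0-\vu^*}\le D$.
Summing \eqref{eq:telescope} gives
$\lambda_{\min}(Y_T)\ge\phi_\mu(Y_T)\ge-\mu L-3\mu/8$.
Let $\overline Y=Y_T-\frac2\mu\sum_jH_j^2$.
By \eqref{eq:correction} and $L>1$,
\begin{align}
\lambda_{\min}(\overline Y)\ge-\mu L-\frac{3\mu}{8}-\frac{\mu L}{2}\ge-2\mu L=-\kappa.\label{eq:final}
\end{align}
To identify $\overline Y$, use \cref{lem:sweep}(i) to write
\begin{align*}
\cB_j(\vw_j)+\cJ_j(\vu_j)=\cL(\vu_j,0)+\cB_j(\vw_j-\vu_j)=\cL(\vu_j+U\vd_j,\,\vd_j).
\end{align*}
Summing over $j$, and setting $\vy=\vx+\frac1T\sum_s(1+\delta_s)\vu_s$, we find
\begin{align*}
\overline Y=T\,(M(\vy)-\ell I)\oplus\kappa\Diag(\vdelta)\oplus\kappa\Diag(-\vdelta).
\end{align*}
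By \eqref{eq:final}, the last two blocks give $\norm{\vdelta}_\infty\le1$, and the first gives $g(\vy)\ge\ell-\kappa/T=\ell-\eps$.
Finally, $\vx^+=(\vx+\vy)/2$ and $g$ is concave on all of $\R^m$, so $g(\vx^+)\ge(g(\vx)+\ell-\eps)/2$.
\end{proof}

\cref{thm:main} follows by checking the certificate and adding up the lengths of the phases.

\begin{proof}[Proof of \cref{thm:main}]
\emph{The certificate.}
We show by induction that $\vx\in\Xset$ and $g^*-g(\vx)\le\Delta$ between phases.
This holds initially because $g$ is $G$-Lipschitz.
Consider a phase that starts with $\Delta=4\eps$.
If $\vx^+$ is accepted, it is a convex combination of $\vx$ and the atoms of the phase, and its error is at most $3\eps$.
If it is rejected, the conclusion of \cref{prop:phase} fails for $\ell=g(\vx)+3\eps$.
Then $g^*<\ell$, so the error of $\vx$ is below $3\eps$.
This proves the invariant and the bound on the number of atoms.

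\emph{The rate.}
Number the phases $r=0,1,\dots$.
Phase $r$ uses $\eps_r=(3/4)^rGD/4$.
Put $k_r=k(\eps_r)$ and $\Lambda=\log(n+2t)$.
By \eqref{eq:klower}, $k_r\ge1$.
Each term of \eqref{eq:k} is a multiple of $\eps^{-a}$ with $a\ge1$, so $k_{r-1}\le\frac34k_r$.
Let $J$ be the first phase that does not end within $t$ iterations, so that $\Delta_t=4\eps_J$.

Suppose that $260k_J\Lambda\le t$.
For $r\le J$, the integer $T'=\lceil64k_r\Lambda\rceil$ satisfies $T'\le65k_r\Lambda\le t$, and hence $T'\ge64k_r\log(n+2T')$.
By minimality, $T(\eps_r)\le65k_r\Lambda$. Therefore
\begin{align*}
\sum_{r=0}^JT(\eps_r)\le65\Lambda\cdot4k_J\le t,
\end{align*}
which contradicts the choice of $J$.
So $k_J>1/(260\rho_t)$, and all three terms of \eqref{eq:k} exceed $1/(260\rho_t)$ at $\eps_J$.
Solving for $\eps_J$ gives
\begin{align*}
\Delta_t=4\eps_J\le\min\Big\{4GD(260\rho_t)^{1/2},\ \ 4G\sqrt{DD_{4/3}}\,(260\rho_t)^{3/4},\ \ 260\,\sigma D\rho_t\Big\}.
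\end{align*}
Since $4<260^{1/4}$, this implies \eqref{eq:main}.

\emph{The cost.}
Computing $P_\mu(Z_j)$ requires the eigendecomposition of the leading $n\times n$ block only.
In the two diagonal blocks of $Z_j$, the entries with index $s\ge j$ are zero and need not be stored.
The vectors $R_j\vp$ and $K_j\vp$ come from one sweep of cost $O(mj)$.

For the adjoints, let $P'$ be the leading block of $\widetilde P_j$, and let $\bm\pi^+$ and $\bm\pi^-$ be the diagonals of the other two blocks.
Put $a_i=\vm_i^\intercal P'\vm_i$ and $\vb=\kappa(\bm\pi^+-\bm\pi^-)$.
Start from $\vq=\va$ and perform
\begin{align*}
\vq\gets\vq-c\,\big(\innp{\vu_s}{\vq}+b_s\big)\vu_s\qquad\text{for }s=1,\dots,j-1.
\end{align*}
By \eqref{eq:sweep}, the result is $\vq=R_j^\intercal\va-K_j^\intercal\vb=\cJ_j^*(\widetilde P_j)$, and $\cB_j^*(\widetilde P_j)=\va-\vq$.

Besides the LMO call and the eigendecomposition, an iteration therefore consists of a constant number of sweeps, applications of $\cA$ or $\cA^*$, and products of $n\times n$ matrices.
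The objective is evaluated once at the start and once per phase.
Since $T(\eps_r)\ge(4/3)^r$, only $O(1+\log t)$ phases end within $t$ iterations.
\end{proof}

\cref{cor:truncation} only requires checking \eqref{eq:inexact}, which we do with the tail-weight computation of \cite{HBP}.

\begin{proof}[Proof of \cref{cor:truncation}]
Every discarded eigenvector has weight at most $1/(4nT)$ in $P_\mu(Z_j)$, so the total discarded weight is $\tau\le1/(4T)$.
Normalization increases the retained weights by $\tau$ in total and keeps the eigenvectors.
Thus $\norm{\widetilde P_j-P_\mu(Z_j)}_*=2\tau\le1/(2T)$.
So \cref{prop:phase} applies, and the proof of \eqref{eq:main} is unchanged.

By \eqref{eq:main} and \eqref{eq:k}, we have $\Delta_t\le\eps$ whenever $t\ge260^2k(\eps)\log(n+2t)$.
As $k(\eps)\ge1$, this holds for some $t=O(k(\eps)\log(n+k(\eps)))$.
\end{proof}

\cref{cor:instances} is obtained by estimating $D_{4/3}$ or $\sigma$ in \eqref{eq:main}.

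\begin{proof}[Proof of \cref{cor:instances}]
(i) The $\ell_{4/3}$-diameter is attained by a difference $\vu$ of two vertices.
Its entries are integers, so $\sum_i|u_i|^{4/3}\le\sum_iu_i^2\le D^2$.
Hence $D_{4/3}\le D^{3/2}$ and $\sqrt{DD_{4/3}}\le D^{5/4}$.

(ii) Every $\vu\in\Xset-\Xset$ has $\norm{\vu}_\infty\le1$ and $\norm{\vu}_1\le2N$.
Hence $D\le(2N)^{1/2}$ and $D_{4/3}\le(2N)^{3/4}$.

(iii) For a node $a$, let $\Omega_a$ be the sum of $\omega_i^2$ over the edges at $a$.
Then $\Omega_a=\sum_i\innp{\vm_i}{\ve_a}^4\le G^2$ by \cref{lem:parameters}.
For a unit vector $\vp$, \eqref{eq:Sp} gives
\begin{align*}
\norm{S_{\vp}}_F^2=\sum_{\text{edges }i=ab}2\omega_i^2(p_a-p_b)^2\le4\sum_a\Omega_ap_a^2\le4G^2.
\end{align*}
Thus $\sigma\le2G$.

(iv) Use $\sigma\le\norm{A}_2^2$ from \cref{lem:parameters}.
\end{proof}

The main instance in \cref{thm:lower} is built so that the objective measures the Euclidean norm of the vector of convex weights.

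\begin{proof}[Proof of \cref{thm:lower}]
(i) Let $k\ge1$ be a power of two with $D/4<k\le D/2$, and let $b=\lceil4t/k\rceil$.

\emph{Sign vectors.}
There are $\vxi_1,\dots,\vxi_{k^2}\in\{\pm1\}^k$ with
\begin{align}
\sum_i\vxi_i\vxi_i^\intercal=k^2I,\qquad
\sum_i\innp{\vxi_i}{\vq}^4\le3k^2\norm{\vq}^4\quad\text{for all }\vq\in\R^k.\label{eq:signs}
\end{align}
For $k=1$, take $\vxi_1=1$.
For $k\ge2$, we recall the construction of \cite{ABI}.
Index the coordinates by $s\in\mathbb F_k$ and the vectors by $i=(a,a')\in\mathbb F_k^2$, and set $\xi_{i,s}=(-1)^{\mathrm{tr}(as+a's^3)}$, where $\mathrm{tr}:\mathbb F_k\to\mathbb F_2$ is the field trace.
The average over $i$ of $\xi_{i,s_1}\cdots\xi_{i,s_r}$ is one if $\sum_ls_l=\sum_ls_l^3=0$, and zero otherwise.
For $r=2$, the condition says that $s_1=s_2$.
For $r=4$, it implies $(s_1+s_2)(s_1+s_3)(s_2+s_3)=0$, so the four indices form two equal pairs.
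Expanding the two sums in \eqref{eq:signs} proves both claims.

\emph{The data.}
Let $\R^n=\R\oplus(\R^k)^b$, with basis vectors $\ve_0$ and $\ve_{j,s}$ for $j\in[b]$ and $s\in[k]$.
Let $\vxi_i^{(j)}$ be the copy of $\vxi_i$ in block $j$.
With $\alpha=(bk^2)^{-1/4}$ and $\beta=k^{-1/2}$, define
\begin{align*}
\vm_{j,i,\pm}=\alpha\ve_0\pm\beta\vxi_i^{(j)},\qquad j\in[b],\ i\in[k^2].
\end{align*}
The instance contains two copies of each of these vectors.
Let $\vp=(p_0,\vp_1,\dots,\vp_b)$ be a unit vector.
The inequality $(y+z)^4+(y-z)^4\le8(y^4+z^4)$ and \eqref{eq:signs} show that the fourth powers of the inner products of $\vp$ with the data vectors sum to at most
\begin{align*}
16\sum_{j,i}\big(\alpha^4p_0^4+\beta^4\innp{\vxi_i}{\vp_j}^4\big)\le16\Big(p_0^4+3\sum_j\norm{\vp_j}^4\Big)\le48.
\end{align*}
By \cref{lem:parameters}, $G\le7$.

\emph{The polytope.}
Let $\bar\vvv$ be the $0/1$ vector that selects the first copy of every data vector.
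For $j\in[b]$ and $s\in[k]$, obtain $\vvv_{j,s}$ from $\bar\vvv$ as follows: for every $i\in[k^2]$, add the second copy of $\vm_{j,i,\xi_{i,s}}$ and remove the first copy of $\vm_{j,i,-\xi_{i,s}}$.
Let $\Xset$ be the convex hull of the $bk$ points $\vvv_{j,s}$.
Each of them differs from $\bar\vvv$ in $2k^2$ coordinates.
Any two of them therefore differ in at most $4k^2$ coordinates, and $\Xset$ has diameter at most $2k\le D$.
By \eqref{eq:signs},
\begin{align*}
\cA(\vvv_{j,s}-\bar\vvv)=2\alpha\beta\sum_i\xi_{i,s}\Big(\ve_0(\vxi_i^{(j)})^\intercal+\vxi_i^{(j)}\ve_0^\intercal\Big)
=\gamma\big(\ve_0\ve_{j,s}^\intercal+\ve_{j,s}\ve_0^\intercal\big),
\end{align*}
where $\gamma=2\alpha\beta k^2=2kb^{-1/4}$.
Set $\zeta=\norm{\cA(\bar\vvv)}_2$ and $C=\zeta I-\cA(\bar\vvv)\succeq0$.

\emph{The gap.}
For a probability vector $\bm\pi=(\pi_{j,s})$, we have
\begin{align*}
M\Big(\sum_{j,s}\pi_{j,s}\vvv_{j,s}\Big)=\zeta I+\gamma\begin{pmatrix}0&\bm\pi^\intercal\\ \bm\pi&0\end{pmatrix},
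\end{align*}
whose smallest eigenvalue is $\zeta-\gamma\norm{\bm\pi}$.
The uniform vector has norm $(bk)^{-1/2}\le1/(2\sqrt t)$.
A probability vector with at most $t$ nonzero entries has norm at least $1/\sqrt t$.
Using $b\le\max\{1,8t/k\}$ and $k>D/4$, we conclude that
\begin{align*}
g^*-g(\vx)\ge\frac{k}{b^{1/4}\sqrt t}
\ge\frac{D}{4\sqrt t}\min\Big\{1,\Big(\frac{D}{32t}\Big)^{1/4}\Big\}
\ge\frac1{10}\min\big\{Dt^{-1/2},D^{5/4}t^{-3/4}\big\}.
\end{align*}
The claim follows from $G\le7$.

(ii) Let $m=16t$ and work in $\R^{m+1}$ with basis $\ve_0,\dots,\ve_m$.
Take $\vm_i=m^{-1/4}\ve_0+\ve_i$ for $i\in[m]$, and $C=m^{-1/2}\sum_{i\ge1}\ve_i\ve_i^\intercal$.
The inequality $(y+z)^4\le8(y^4+z^4)$ and \cref{lem:parameters} give $G^2\le8$.
For $\vx$ in the probability simplex,
\begin{align*}
M(\vx)=m^{-1/2}I+\begin{pmatrix}0&m^{-1/4}\vx^\intercal\\ m^{-1/4}\vx&\Diag(\vx)\end{pmatrix}.
\end{align*}
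Since $\Diag(\vx)\succeq0$, the uniform vector gives $g^*\ge m^{-1/2}-m^{-3/4}=m^{-1/2}-t^{-3/4}/8$.
Suppose that $\vx$ is supported in a set $B$ of size $t$.
The Rayleigh quotient at the unit vector $(\ve_0-t^{-1/2}\sum_{i\in B}\ve_i)/\sqrt2$ shows that
\begin{align*}
g(\vx)\le m^{-1/2}-\frac{t^{-3/4}}{2}+\frac1{2t}\le m^{-1/2}-\frac{t^{-3/4}}{4},
\end{align*}
where the last step uses $t\ge16$.
The gap is at least $t^{-3/4}/8\ge Gt^{-3/4}/24$.

(iii) Take $m=n=t+1$, $\vm_i=\ve_i$ and $C=0$.
Then $G=\sigma=\norm{A}_2^2=1$ and $g(\vx)=\min_ix_i$.
The optimum over the simplex is $1/(t+1)$, and $g$ vanishes at every point with at most $t$ nonzero entries.
\end{proof}

\end{document}
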